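\documentclass[11pt, a4paper]{article}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\re}{{\rm Re}\,}

\begin{document}

\title{Adapting to the rank of a large normal mean matrix\\ while remaining minimax under matrix quadratic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
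\maketitle

\begin{abstract}
An estimator of an $n\times p$ normal mean matrix $M$ is minimax under the matrix quadratic loss if it estimates $Mc$ with risk at most $n$ for every unit vector $c$.
We study how small its risk can be in the directions with $Mc=0$ when $M$ has rank $r<\min(n,p)$.
The Efron--Morris estimator gives $p+1$, and no minimax estimator can guarantee less than $r$.
For $p\le n$ and large $n$, we construct a minimax estimator that attains $r+o(n)$ at all ranks simultaneously.
For $p\le(1-\varepsilon)n$, another one attains $r+e^{-\delta n}$ at all ranks $r\le\delta n$, where $\delta=\delta(\varepsilon)>0$.
For $p/n\to y>1$ such adaptation is impossible, and the best value for $1\le r=o(n)$ is $n(1-y^{-1/2})^2+o(n)$.
\end{abstract}

\section{Introduction}
Let $X=M+Z\in\mathbb{R}^{n\times p}$, where $M$ is unknown and the entries of $Z$ are independent ${\rm N}(0,1)$ variables.
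The matrix quadratic risk \cite{abu,MS22} of an estimator $\hat M$ is
\begin{align*}
R(M,\hat M)=\E_M[(\hat M-M)^\top(\hat M-M)].
\end{align*}
An estimator is minimax under this loss if and only if $R(M,\hat M)\preceq nI_p$ for every $M$, and ``minimax'' has this meaning below.
It guarantees that no linear combination of the columns is estimated worse than by $X$.

The main example is the Efron--Morris estimator $X(I_p-(n-p-1)(X^\top X)^{-1})$ \cite{EM72}, which is minimax for $n\ge p+2$ \cite{MS22}.
Its appeal is that it exploits low rank without knowing the rank \cite{MS22,M22}.
Indeed, its risk is $p+1$ in every unit direction $c$ with $Mc=0$.
Matsuda \cite{M23} calculated the matrix quadratic risk of orthogonally invariant pseudo-Bayes estimators and showed that an estimator based on a proposal of Stein \cite{Stein74} is minimax for $n\ge3p-1$.
In his simulations with $(n,p)=(10,3)$, its positive part lowers the risk in these directions from $4$ to about $1.3$, $2.3$ and $3.3$ for strong signals of rank $0$, $1$ and $2$.
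This raises the question of how far a minimax estimator can go.
We therefore define the null risk
\begin{align*}
\nu_r(\hat M)=\sup\{c^\top R(M,\hat M)c:\ {\rm rank}\,M\le r,\ Mc=0,\ \|c\|=1\}.
\end{align*}

We show that the answer changes at $p=n$.
Let $\Pi_M$ be the projection onto the row space of $M$.
\begin{itemize}
\item For $1\le r<\min(n,p)$, every minimax estimator has $\nu_r\ge r$, with an explicit positive excess when $n\le p+1$ (Theorem~\ref{th_lower}).
\item For $\varepsilon>0$, $n\ge n_0(\varepsilon)$ and $p\le n$, a single minimax estimator satisfies
\begin{align}
R(M,\hat M)\preceq n\Pi_M+({\rm rank}\,M+\varepsilon n)(I_p-\Pi_M)\quad\text{for every }M \label{main}
\end{align}
(Theorem~\ref{th_all}). This includes square matrices, where the Efron--Morris estimator is not available.
\item For $p\le(1-\varepsilon)n$ and large $n$, a different minimax estimator replaces $\varepsilon n$ in \eqref{main} by $e^{-\delta n}$ whenever ${\rm rank}\,M\le\delta n$.
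For $p/n\to y\in(0,\infty)$ and $1\le r=o(n)$, the least null risk of a minimax estimator is $n(1-y^{-1/2})_+^2+o(n)$ (Theorem~\ref{th_low}).
\end{itemize}
In each case the inequality $R\preceq nI_p$ is exact and holds for every $M$.
The constants $n_0$ and $\delta$ come from compactness arguments and are not explicit.

Under the Frobenius loss, asymptotically optimal singular value shrinkage at fixed rank was found in \cite{SN13,N14,GD17}.
Donoho and Gavish \cite[Theorem 9]{DG14} showed that the minimax Frobenius risk over rank at most $r$ is at least $r(n+p-r-1)$.
These results concern only the trace of $R$.
The trace of \eqref{main} is at most $r(n+p-r)+\varepsilon np$.
Thus, for $p\le n$, protecting all linear combinations increases the worst-case Frobenius risk at each rank by only $o(np)$.

The minimaxity proofs in \cite{MS22,M23} show that the unbiased estimate of risk is at most $nI_p$ everywhere.
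This approach is too restrictive here.
Where an estimator vanishes, the unbiased estimate is $X^\top X-nI_p$, whose largest eigenvalue typically exceeds $n$ at $M=O$ once $p/n>(\sqrt2-1)^2$.
We instead add a term of negligible mean that depends on the signal strength in the direction under consideration.

Section~\ref{sec_der} collects derivative formulas, and Section~\ref{sec_lower} proves the lower bound.
Section~\ref{sec_minimax} turns a condition on limiting spectra into exact minimaxity.
We apply it to low rank matrices in Section~\ref{sec_low} and to arbitrary rank in Section~\ref{sec_all}.

\section{Matrix derivative formulas}\label{sec_der}
Write $S=X^\top X/n=V{\rm diag}(x_1,\dots,x_p)V^\top$ with $x_1\ge\dots\ge x_p$ and $V=(v_1,\dots,v_p)$, and put $f(S)=V{\rm diag}(f(x_k))V^\top$.
For a unit vector $c$, define
\begin{align*}
\hat\rho=\frac1n\sum_k\delta_{x_k},\qquad \hat b=\sum_k(c^\top v_k)^2\delta_{x_k}.
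\end{align*}
We regard these as finite measures on the compact space $[0,\infty]$, with the weak topology, and write $\rho(f)=\int f\,\dd\rho$.
Thus $\hat b(f)=c^\top f(S)c$.

Let $u(x)=1/(1+x)$, $\cF=\{\phi\circ u:\phi\in C^\infty[0,1]\}$ and $\cF_0=\{f\in\cF:f(\infty)=0\}=u\cF$.
Square brackets denote divided differences, so that $f[s,x]=(f(s)-f(x))/(s-x)$.
Define
\begin{align*}
\cA_\rho f&=f-\int f[s,\cdot]\,\dd\rho(s), & \cB_\rho f&=(x-1)f-\int sf[s,\cdot]\,\dd\rho(s),\\
\cL_\rho f&=\cB_\rho\cA_\rho f, & \cD_\rho f&=xf^2-2f-2\int sf[s,\cdot]\,\dd\rho(s).
\end{align*}
For $f=\phi\circ u$ we have
\begin{align}
f[s,x]=-u(s)u(x)\,\phi[u(s),u(x)]. \label{divdiff}
\end{align}
Hence, for $f\in\cF_0$, we have $\cA_\rho f,\cD_\rho f\in\cF_0$ and $\cL_\rho f\in\cF$.
Moreover, $\cL_\rho f$ and $(\cD_\rho f)/u$ depend continuously on $\rho$ in the supremum norm, and
\begin{align}
\cL_\rho f(\infty)=\lim_{x\to\infty}xf(x)+\rho(f). \label{Linf}
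\end{align}

We also allow $f$ to depend smoothly and symmetrically on the parameters $(x_1,\dots,x_p)$.
Let $\dot f_i$ be its derivative in the $i$-th parameter, and put $\partial f(x_k)=f'(x_k)+2\dot f_k(x_k)$.
Formula \eqref{risk} below is the risk formula of \cite{M23} in the form that we need.

\begin{lemma}\label{lem_stein}
If $f(S)$ and its first derivatives grow at most polynomially in $X$, then
\begin{align}
n^{-1}R(M,X-Xf(S))&=I_p+\E\left[(\cD_{\hat\rho}f-2n^{-1}x\,\partial f)(S)\right], \label{risk}\\
n^{-1}M^\top\E[Xf(S)]&=\E\left[(\cB_{\hat\rho}f-n^{-1}x\,\partial f)(S)\right], \label{idB}\\
M\,\E[f(S)]&=\E\left[X(\cA_{\hat\rho}f-n^{-1}\partial f)(S)\right]. \label{idA}
\end{align}
\end{lemma}
\begin{proof}
Write $\partial_{ai}=\partial/\partial X_{ai}$.
By invariance, we may differentiate at a point where $V=I_p$.
The formulas for the differentials of eigenvalues and eigenvectors \cite{Stein74,M23}, extended by continuity to repeated eigenvalues, give
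\begin{align*}
n\,\partial_{ai}f(S)_{kl}=f[x_k,x_l](\delta_{ik}X_{al}+\delta_{il}X_{ak})+2\delta_{kl}\dot f_i(x_k)X_{ai}.
\end{align*}
Therefore,
\begin{align*}
\sum_a\partial_{ai}(Xf(S))_{aj}&=\delta_{ij}\Big(nf(x_j)+\sum_kx_kf[x_k,x_j]+x_j\partial f(x_j)\Big),\\
\sum_i\partial_{ai}f(S)_{ij}&=\frac{X_{aj}}{n}\Big(\sum_kf[x_k,x_j]+\partial f(x_j)\Big).
\end{align*}
By Stein's lemma, the expectations of these two matrices are $\E[Z^\top Xf(S)]$ and $\E[Zf(S)]$.
Expanding the loss gives \eqref{risk}, and substituting $M=X-Z$ gives \eqref{idB} and \eqref{idA}.
\end{proof}

Our estimators are orthogonally invariant.
If $M$ is rectangular diagonal, sign changes of rows and columns show that their risk is diagonal.
It therefore suffices to bound $c^\top Rc$ when
\begin{align}
\|c\|=1,\qquad M^\top Mc=nt\,c\quad\text{for some }t\ge0, \label{dir}
\end{align}
which we assume whenever $\hat b$ appears.

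A \emph{cutoff} is a function $\xi(\rho)=W(\rho(1),\rho(u),\dots,\rho(u^J))$, where $W\ge0$ is smooth with compact support.
Its support is the set of $\rho$ mapped into the support of $W$.
Every neighbourhood of a measure supports a cutoff that equals one near that measure.

\begin{lemma}\label{lem_zero}
For a cutoff $\xi$ and $h\in\cF_0$, there is $C=C(\xi,h)$ such that, for all $n,p,M$ and $c$ satisfying \eqref{dir},
\begin{align*}
\left|\E\left[\xi(\hat\rho)\,\hat b(\cL_{\hat\rho}h-th)\right]\right|\le\frac Cn\,\Prob(\hat\rho\in{\rm supp}\,\xi).
\end{align*}
\end{lemma}
\begin{proof}
For $f=\xi(\hat\rho)h$, we have $\partial f=\xi h'+2n^{-1}h\sum_jW_j\,(u^j)'$, where $W_j$ are the partial derivatives of $W$.
Apply \eqref{idA} to $f$ and then \eqref{idB} to $f_1=\cA_{\hat\rho}f-n^{-1}\partial f$.
This gives
\begin{align*}
t\,\E[\xi\,\hat b(h)]=\E\,\hat b\left(\xi\cL_{\hat\rho}h-n^{-1}\cB_{\hat\rho}\partial f-n^{-1}x\,\partial f_1\right).
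\end{align*}
The functions $\cB_{\hat\rho}\partial f$ and $x\,\partial f_1$ vanish unless $\hat\rho\in{\rm supp}\,\xi$.
On that event the mass of $\hat\rho$ is bounded, so they are uniformly bounded by \eqref{divdiff}.
\end{proof}

Let $\cP_t(\rho)$ be the set of probability measures $b$ on $[0,\infty]$ such that $b(\cL_\rho h)=t\,b(h)$ for all $h\in\cF_0$.
For $z\notin[0,\infty)$, put
\begin{align*}
q_z(x)=\frac1{z-x},\qquad g=\rho(q_z),\qquad w=(1-g)\{z(1-g)-1+\rho(1)\}.
\end{align*}
From $q_z[s,x]=q_z(s)q_z(x)$, we obtain
\begin{align}
\cL_\rho q_z=wq_z-(1-g),\qquad\text{and so}\qquad(w-t)\,b(q_z)=1-g\quad\text{for }b\in\cP_t(\rho). \label{res}
\end{align}

\section{Lower bound}\label{sec_lower}
The next proof combines a Bhattacharyya inequality with the differential inequality method of Hodges and Lehmann \cite{HL51}.

\begin{theorem}\label{th_lower}
Let $1\le r<\min(n,p)$, $n'=n-r$ and $p'=p-r$. Every minimax estimator satisfies
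\begin{align*}
\nu_r(\hat M)\ge r+n'\left(1-\frac{n'-1}{\sqrt{n'p'}}\right)_+^2.
\end{align*}
The last term is positive if and only if $n\le p+1$.
\end{theorem}
\begin{proof}
By convexity, averaging over $O(n)\times O(p)$ preserves minimaxity and does not increase $\nu_r$.
We may thus assume that $\hat M$ is orthogonally invariant.
Then $m(M)=\E_M\hat M$ is smooth, and for antisymmetric $A$ and $B$ its derivative in the direction $AM+MB$ is $Am+mB$.

Let $M$ be diagonal with entries $\ell,\dots,\ell,\mu,0,\dots,0$, where $\mu\in(0,\ell)$ is in position $r$.
By sign changes, $m(M)$ is diagonal with entries $\psi_1,\dots,\psi_r,0,\dots,0$.
Minimaxity gives $|\psi_k-M_{kk}|\le\sqrt n$.
Write $\psi=\psi_r(\mu)$, and let $\partial_{ai}$ now act on $M$.
For $k<r$ and $a,j>r$, rotations in coordinate planes give
\begin{align*}
\partial_{ar}m_{ar}=\partial_{rj}m_{rj}=\frac\psi\mu,\qquad\partial_{kj}m_{kj}=\frac{\psi_k}\ell,\qquad\partial_{kr}m_{kr}=\frac{\ell\psi_k-\mu\psi}{\ell^2-\mu^2}.
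\end{align*}
Also, $\alpha=\partial_{aj}m_{aj}$ does not depend on $a,j>r$.
If we add $\epsilon$ to $M_{aj}$ and rotate the columns $r$ and $j$, we get $\mu\,\partial_{rj}m_{ar}-\epsilon\,\partial_{ar}m_{ar}=-m_{aj}$.
Differentiating at $\epsilon=0$,
\begin{align*}
\mu\,\partial_{aj}\partial_{rj}m_{ar}=\psi/\mu-\alpha.
\end{align*}
The constant $1$, the entries of $Z$ and the products $Z_{aj}Z_{rj}$ are orthonormal.
The corresponding coefficients of $\hat M-M$ are the bias and the derivatives of $m$.
Thus, Bessel's inequality for the columns $r$ and $j$ gives
\begin{align}
n&\ge r-1+(\psi-\mu)^2+(\psi')^2+n'\frac{\psi^2}{\mu^2}+\frac{n'p'}{\mu^2}\left(\frac\psi\mu-\alpha\right)^2-o(1), \label{bes1}\\
\nu_r&\ge r-1+\frac{\psi^2}{\mu^2}+n'\alpha^2-o(1), \label{bes2}
\end{align}
as $\ell\to\infty$, uniformly for bounded $\mu$.

Since $|\psi/\mu-1|\le\sqrt n/\mu$, \eqref{bes2} shows that $\nu_r=r+n'\alpha_0^2$ for some $\alpha_0\ge0$.
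Suppose that $\alpha_0<1-(n'-1)/\sqrt{n'p'}$.
By \eqref{bes2}, there are $\kappa,\mu_0>0$ such that, on any interval $[\mu_0,\mu_1]$ and for sufficiently large $\ell$,
\begin{align*}
n'p'(\psi/\mu-\alpha)^2\ge(n'-1)^2+2\kappa^2.
\end{align*}
Put $\psi=\mu-h/\mu$ and apply $v^2\ge2v-1$ to $v=\psi'$ and $v=\psi/\mu$ in \eqref{bes1}.
For large $\ell$, we obtain
\begin{align*}
2\mu h'\ge(h-n'+1)^2+\kappa^2\quad\text{on }[\mu_0,\mu_1].
\end{align*}
Then $\arctan((h-n'+1)/\kappa)$ increases by at least $(\kappa/2)\log(\mu_1/\mu_0)$, which is impossible for large $\mu_1$.
Finally, $n'p'>(n'-1)^2$ is equivalent to $p'\ge n'-1$.
\end{proof}

\section{Sufficient condition for minimaxity}\label{sec_minimax}

\begin{definition}
A function $\gamma\in\cF_0$ is \emph{safe} at $\rho$ if $D=\cD_\rho\gamma$ satisfies $\cL_\rho D(\infty)<0$ and $b(D)<0$ for all $t\ge0$ and $b\in\cP_t(\rho)$.
\end{definition}

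A safe function may have $D(x)>0$ for some $x$, as long as the stated averages are negative.

\begin{lemma}\label{lem_local}
Let $\gamma$ be safe at $\rho_0$.
There are $\eta>0$ and a neighbourhood $\cV$ of $\rho_0$ such that every cutoff $\xi$ supported in $\cV$ satisfies
\begin{align*}
\E\left[\xi(\hat\rho)\,\hat b(\cD_{\hat\rho}\gamma+\eta u)\right]\le\frac{C}{n(1+t)}\,\Prob(\hat\rho\in{\rm supp}\,\xi),
\end{align*}
where $C$ does not depend on $n,p,M$ or $c$.
\end{lemma}
\begin{proof}
Let $D=\cD_{\rho_0}\gamma$.
We first find $\kappa>0$, a neighbourhood $\cV$ and functions $h_t$ in a bounded subset of a finite-dimensional subspace of $\cF_0$ such that
\begin{align}
(1+t)D+(\cL_\rho-t)h_t\le-\kappa\quad\text{on }[0,\infty],\qquad t\ge0,\ \rho\in\cV. \label{cert}
\end{align}
Since $D+\cL_{\rho_0}D$ is negative at $\infty$, there is $K$ such that $D+\cL_{\rho_0}D-Ku<0$ on $[0,\infty]$.
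For $h_t=D+Ku/t$, the left side of \eqref{cert} is $D+\cL_\rho D-Ku+(K/t)\cL_\rho u$.
This settles all $t\ge t_0$ for a large $t_0$.

Next, fix $t\le t_0$.
Suppose that the affine space $\{(1+t)D+(\cL_{\rho_0}-t)h:h\in\cF_0\}$ misses the open cone of strictly negative functions in $C[0,\infty]$.
By the Hahn--Banach theorem, some probability measure $b$ is nonnegative on this affine space.
Then $b\in\cP_t(\rho_0)$ and $b(D)\ge0$, a contradiction.
Hence some $h$ gives strict negativity at $(t,\rho_0)$, and therefore nearby.
A finite cover of $[0,t_0]$ yields \eqref{cert}.

Adding $2\eta u$ to both $D$ and $h_t$ changes the left side of \eqref{cert} by $2\eta(u+\cL_\rho u)$, which is at most $\kappa$ for small $\eta$ and $\cV$.
Shrink $\cV$ so that also $\cD_\rho\gamma\le D+\eta u$.
Then
\begin{align*}
(1+t)(\cD_\rho\gamma+\eta u)\le-(\cL_\rho-t)(h_t+2\eta u)\qquad(\rho\in\cV).
\end{align*}
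The claim follows by applying Lemma~\ref{lem_zero} to $u$ and to a basis of the subspace.
\end{proof}

\begin{theorem}\label{th_glue}
Let $\cK$ be a compact set of measures with $\rho(\{\infty\})<1$ for all $\rho\in\cK$.
For each $\rho\in\cK$, let $\gamma_\rho$ be safe at $\rho$ and let $\cV_\rho$ be a neighbourhood of $\rho$.
Then there are $\rho_1,\dots,\rho_m\in\cK$ and cutoffs $\xi_i$ supported in $\cV_{\rho_i}$ such that $\xi_0=1-\sum_{i\ge1}\xi_i$ is nonnegative and vanishes near $\cK$, and the following holds.
With $\gamma_i=\gamma_{\rho_i}$ and $\gamma_0$ given by \eqref{ridge} below, the estimator
\begin{align}
\hat M=X-X\sum_{i=0}^m\xi_i(\hat\rho)\gamma_i(S) \label{est}
\end{align}
is minimax for all sufficiently large $n$ and all $p$.
\end{theorem}
\begin{proof}
Let $T_\lambda(\rho)=\int s/(s+\lambda)\,\dd\rho(s)$, which decreases to $\rho(\{\infty\})$ as $\lambda\to\infty$.
By compactness, there are $a\in(0,1/3)$ and $\lambda_0\ge1/a$ such that $\cU=\{T_{\lambda_0}<1-3a\}$ contains $\cK$.
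Define $\lambda=\lambda(X)>1$ and $\gamma_0$ by
\begin{align}
\frac1\lambda+T_\lambda(\hat\rho)=1-a,\qquad\gamma_0(x)=\frac a{x+\lambda}. \label{ridge}
\end{align}
Implicit differentiation gives $0\le x_k\,\partial\lambda/\partial x_k\le\lambda$, so that $|x\,\partial\gamma_0|\le2\gamma_0$.
Also, $\cD_{\hat\rho}\gamma_0=\gamma_0(x\gamma_0-2+2T_\lambda(\hat\rho))\le-a\gamma_0$.
Let $\Omega$ be the event $\lambda\le\lambda_0$. For $n\ge8/a$, we have
\begin{align*}
\cD_{\hat\rho}\gamma_0-2n^{-1}x\,\partial\gamma_0\le-\eta_01_\Omega\,u,\qquad\eta_0=a^2/(2\lambda_0).
\end{align*}

The matrix $Y=X(I_p-cc^\top)$ is independent of $Xc$.
Its spectral measure $\hat\rho_Y$ satisfies $0\le T_{\lambda_0}(\hat\rho)-T_{\lambda_0}(\hat\rho_Y)\le1/n$ by interlacing.
Hence $\{\hat\rho\in\cU\}\subset\{\hat\rho_Y\in\cU\}\subset\Omega$.
By Jensen's inequality, $\hat b(u)\ge u(\|Xc\|^2/n)$ and $\E\,u(\|Xc\|^2/n)\ge1/(2+t)$.
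Therefore,
\begin{align}
\Lambda=\E[1_\Omega\,\hat b(u)]\ge\frac{\Prob(\hat\rho\in\cU)}{2+t}. \label{Lambda}
\end{align}

Shrink each $\cV_\rho$ so that it lies in $\cU$ and Lemma~\ref{lem_local} applies.
Choose finitely many cutoffs $\tilde\xi_i\le1$, supported in $\cV_{\rho_i}$, such that the interiors of the sets $\{\tilde\xi_i=1\}$ cover $\cK$.
Put $\xi_i=\tilde\xi_i\prod_{j<i}(1-\tilde\xi_j)$, and let $\eta$ be the minimum of $\eta_0$ and the constants of Lemma~\ref{lem_local}.
In \eqref{risk}, the terms containing $\gamma_i'$ for $i\ge1$ or derivatives of the cutoffs are bounded by $Cn^{-1}1_\Omega u$.
Since $\cD_\rho f$ is pointwise convex in $f$,
\begin{align}
\frac{c^\top Rc}n-1\le\sum_{i\ge1}\E\left[\xi_i\,\hat b(\cD_{\hat\rho}\gamma_i)\right]-\eta\,\E\left[\xi_01_\Omega\,\hat b(u)\right]+\frac Cn\Lambda. \label{glued}
\end{align}
By Lemma~\ref{lem_local} and \eqref{Lambda}, the right side is at most $(C'/n-\eta)\Lambda$, which is nonpositive for large $n$.
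\end{proof}

\section{Low rank matrices}\label{sec_low}
Fix $y\ge0$.
Let $\pi_y$ be the Marchenko--Pastur law with ratio $y$ and mean one, where $\pi_0=\delta_1$, and let $\rho_y=y\pi_y$.
Put $x_+=(1+\sqrt y)^2$ and $x(t)=(t+1)(t+y)/t$.
Then $\pi_y(q_z)=1/(w+y)$, where $w=w(z)$ is the root of $x(w)=z$ with $|w|>\sqrt y$.
This $w$ agrees with the one in \eqref{res} for $\rho=\rho_y$.

Let $\beta\in(0,1]$ satisfy $\beta^2y<1$.
Choose $t_1>\sqrt y$, $\eta>0$ and $x_*$ such that
\begin{align}
\max(\beta t_1,1-\beta)^2+\eta^2<1,\qquad x_+<x_*<x(t_1). \label{param}
\end{align}
Take $\chi\in\cF$ with $0\le\chi\le1-\eta u$, such that $\chi=0$ on $[0,x_*]$ and $\chi=1-\eta u$ on $[x(t_1),\infty]$.
Define
\begin{align*}
\theta_*(x)=\beta-\frac1{1+w(x)}\quad(x>x_+),\qquad\theta=\chi\theta_*,\qquad\gamma=\beta-\theta\in\cF_0.
\end{align*}

\begin{lemma}\label{lem_mp}
The function $\gamma$ is safe at $\rho_y$.
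\end{lemma}
\begin{proof}
For $x>x_+$, we have $\int s/(x-s)\,\dd\rho_y(s)=y/w$ and $1+y/w=x/(1+w)$. Thus,
\begin{align*}
D=\cD_{\rho_y}\gamma=\beta^2x-2\beta-x\theta_*^2\{1-(1-\chi)^2\},
\end{align*}
where the last term is zero on $[0,x_*]$.
By \eqref{res}, any $b\in\cP_t(\rho_y)$ has $b(q_z)=w/\{(w+y)(w-t)\}$.
Hence $b$ has compact support in $[0,\infty)$ and mean $1+t$.
It has no mass beyond $x_+$ if $t\le\sqrt y$.
Otherwise its only mass there is an atom of size $(t^2-y)/\{t(t+y)\}$ at $x(t)$, in agreement with the outlier formulas of \cite{BN12}.
Consequently,
\begin{align*}
(1+t)\,b(D)=-1+\{\beta t-(1-\beta)\}^2Q(t),
\end{align*}
where $Q(t)=1$ for $t\le\sqrt y$ and $Q(t)=y/t^2+(1-y/t^2)\{1-\chi(x(t))\}^2$ otherwise.
We have $Q\le1$ everywhere and $Q(t)\le y/t^2+\eta^2/(1+t)^2$ for $t\ge t_1$.
Thus $b(D)<0$ by \eqref{param}.

Finally, $xD(x)\to2\beta y-1+\beta^2\eta^2$ and $\rho_y(D)=y(\beta^2-2\beta)$.
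So \eqref{Linf} gives $\cL_{\rho_y}D(\infty)=\beta^2(y+\eta^2)-1<0$.
\end{proof}

\begin{lemma}\label{lem_good}
Fix neighbourhoods of $\rho_y$ and $\pi_y$, and a number $x_{**}>x_+$.
There is $\delta>0$ such that the following holds for large $n$.
If $|p/n-y|\le\delta$, ${\rm rank}\,M=r\le\delta n$ and $Mc=0$, then, with probability at least $1-e^{-\delta n}$, we have $x_{r+1}\le x_{**}$, both $\hat\rho$ and $\hat\rho_-=n^{-1}\sum_{k>r}\delta_{x_k}$ lie in the first neighbourhood, and $\hat b$ lies in the second.
\end{lemma}
\begin{proof}
We have $nx_{r+1}\le\|Z\|_{\rm op}^2$ and $\Prob(\|Z\|_{\rm op}\ge\sqrt n+\sqrt p+s)\le e^{-s^2/2}$ \cite{DS01}.
For $f\in\cF$, a perturbation of $X$ of rank $r$ changes $\hat\rho(f)$ by $O(r/n)$.
The Marchenko--Pastur theorem for $Z$ and the bounded differences inequality over its rows then give the assertions on $\hat\rho$ and $\hat\rho_-$.

For $z<0$ and $Y=X(I_p-cc^\top)$, the Schur complement formula gives
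\begin{align*}
\frac1{\hat b(q_z)}=z-\frac zn(Xc)^\top(zI_n-YY^\top/n)^{-1}Xc.
\end{align*}
Here $Xc\sim{\rm N}(0,I_n)$ is independent of $Y$.
By Bernstein's inequality, the right side concentrates at an exponential rate around $z-1-\int sq_z(s)\,\dd\hat\rho_Y(s)$, which is close to $w+y$.
It remains to note that $1$ and the functions $q_z$, $z<0$, span a dense subspace of $C[0,\infty]$.
\end{proof}

\begin{theorem}\label{th_low}
{\rm (i)} For every $\varepsilon>0$, there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and $p\le(1-\varepsilon)n$, some orthogonally invariant minimax estimator satisfies
\begin{align*}
R(M,\hat M)\preceq n\Pi_M+(r+e^{-\delta n})(I_p-\Pi_M)\quad\text{whenever }{\rm rank}\,M=r\le\delta n.
\end{align*}
{\rm (ii)} If $n\to\infty$, $p/n\to y\in(0,\infty)$ and $1\le r=o(n)$, then
\begin{align*}
\frac1n\inf_{\hat M\ {\rm minimax}}\nu_r(\hat M)\to(1-y^{-1/2})_+^2.
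\end{align*}
\end{theorem}
\begin{proof}
Let $\hat M$ be the estimator \eqref{est} for $\cK=\{\rho_y\}$ and the above $\gamma$.
It is minimax for large $n$ by Lemma~\ref{lem_mp}.
Let $Mc=0$, and let $G$ be the event of Lemma~\ref{lem_good} for $x_{**}<x_*$ and sufficiently small neighbourhoods.
On $G$, we have $\|\hat Mc\|^2=n\,\hat b(x(1-\gamma)^2)$.
Off $G$, the quantities whose expectations we take below are bounded by $C(n+\|Xc\|^2)$, so their contributions are exponentially small.

(i) By compactness of $[0,1-\varepsilon]$, it suffices to treat $p/n$ near a fixed $y<1$.
Take $\beta=1$, so that $1-\gamma=\theta\ge0$ and $x\theta_*=w+y$.
Put $\psi=x\theta$.
Since $s\theta[s,x]=\psi[s,x]-\theta(x)$, we have on $G$
\begin{align*}
\cB_{\hat\rho}\theta(x)\ge\theta(x)\left(x-1-\int\frac{s}{x-s}\,\dd\hat\rho_-(s)\right)-\frac1n\sum_{k\le r}\psi[x_k,x],
\end{align*}
where the first term is zero for $x\le x_*$.
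On $[x_*,\infty)$, the expression in parentheses is uniformly close to $x\theta_*$, and $x\theta_*-x\theta\ge\eta u\,(w+y)$ is bounded away from zero.
Hence the first term is at least $x\theta^2$.

Next, $\pi_y(\psi[s,\cdot])=\chi(s)\le1-\eta u(s)$ for every $s$.
Since $\psi-x\in\cF$, \eqref{divdiff} shows that $(\psi[s,x]-1)/u(s)$ is continuous on $[0,\infty]^2$.
Thus, on $G$,
\begin{align*}
\hat b(\psi[s,\cdot])\le1-\frac\eta2u(s)\quad\text{for all }s.
\end{align*}
Also, $|x\theta'|\le Cu$ and $\theta'=0$ on $[0,x_*]$, so that on $G$
\begin{align*}
\hat b(x\theta')\le C\,\hat b([x_*,\infty])\sum_{k\le r}u(x_k)\le\frac\eta2\sum_{k\le r}u(x_k).
\end{align*}
Combining these bounds, we obtain $\|\hat Mc\|^2\le r+\hat b(n\cB_{\hat\rho}\theta-x\theta')$ on $G$.
The last term has mean zero by \eqref{idB}, because $Mc=0$.
This proves (i) after decreasing $\delta$.

(ii) The function $x(1-\gamma)^2-x$ belongs to $\cF$, and its integral under $\pi_y$ is $(1-\beta)^2-1$.
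Since $\E\,\hat b(x)=1$ and the neighbourhoods are arbitrary, $\nu_r(\hat M)/n\to(1-\beta)^2$.
Letting $\beta$ increase to $\min(1,y^{-1/2})$ gives the upper bound.
Theorem~\ref{th_lower} gives the lower bound.
\end{proof}

\section{Matrices of arbitrary rank}\label{sec_all}
We take $p=n$ until the last step of the proof of Theorem~\ref{th_all}.
Then $\rho(1)=1$ and $w=z(1-g)^2$.
Let $F$ and $\rho$ be probability measures on $[0,\infty]$.
We say that $F$ \emph{generates} $\rho$ if
\begin{align}
g=(1-g)\,F(q_w)\quad\text{for all }z<0. \label{gen}
\end{align}
This is the information-plus-noise equation of \cite{DS07}, with mass at infinity allowed.
The set of such pairs $(F,\rho)$ is compact, and $\rho$ determines $F$.
Hence $N(\rho)=F(\{0\})$ is upper semicontinuous in $\rho$.

\begin{lemma}\label{lem_limit}
Every sequence of $n\times n$ matrices $M$ with $n\to\infty$ has a subsequence along which the spectral distribution of $M^\top M/n$ converges to some $F$, and $\hat\rho$ converges in probability to a measure $\rho$ generated by $F$.
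\end{lemma}
\begin{proof}
The limits exist by compactness and the bounded differences inequality.
Let $c_i$ be orthonormal eigenvectors of $M^\top M/n$ with eigenvalues $t_i$.
For $z<0$, Lemma~\ref{lem_zero} and \eqref{res} give $(w-t_i)\,\E[c_i^\top q_z(S)c_i]=1-g+o(1)$ uniformly in $i$.
Since $w\le z<0$, we may divide by $w-t_i$ and average over $i$.
\end{proof}

Suppose that $N=N(\rho)>0$.
Let $\tilde F$ be the symmetric image of $F|_{[0,\infty)}$ under $m\mapsto\pm\sqrt m$, and let $\tilde G(\omega)=\omega F(q_{\omega^2})$ be its Stieltjes transform.
We use the following result of Biane \cite{Biane}, which holds for any nonzero finite measure $\tilde F$.
For $\zeta$ in the upper half-plane $\mathbb{C}^+$, the equation
\begin{align}
\omega+\tilde G(\omega)=\zeta \label{sub}
\end{align}
has a unique solution $\omega(\zeta)\in\mathbb{C}^+$.
This solution is holomorphic and extends continuously to $\mathbb{R}$.
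Moreover, $\zeta-\omega(\zeta)$ is the Stieltjes transform of a measure with the same mass as $\tilde F$ and with density $\pi^{-1}\im\omega$.

With $z=\zeta^2$, \eqref{gen} says that $\omega=\zeta(1-g)$, and then $w=\omega^2$.
Thus $\rho([0,\infty))=F([0,\infty))$, and on $[0,\infty)$ the measure $\rho$ has a density that is continuous on $(0,\infty)$.
Also,
\begin{align*}
\frac{1-g}{w-t}=\frac1{2\zeta}\left(\frac1{\omega-\sqrt t}+\frac1{\omega+\sqrt t}\right).
\end{align*}
Since $\omega$ maps $\mathbb{C}^+$ into itself and $\omega\sim\zeta$ along the imaginary axis, this equals $b_t(q_z)$ for a probability measure $b_t$ on $[0,\infty)$.
By \eqref{res}, $b_t(\cL_\rho h)=t\,b_t(h)$ holds for $h=q_z$.
It extends to $h=u^j$ by differentiation at $z=-1$, and to $\cF_0$ by polynomial approximation in $C^3[0,1]$.
Hence $\cP_t(\rho)=\{b_t\}$.

The next lemma bounds the weight that a signal of strength $t$ puts on the smallest singular vectors, whatever the other signals are.

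\begin{lemma}\label{lem_key}
If $\tau>0$ and $\rho([0,\tau])<N$, then $t\,b_t([0,\tau])\le\rho([0,\tau])$ for every $t\ge0$.
\end{lemma}
\begin{proof}
Let $t>0$.
For $z\in\mathbb{C}^+$, take $\zeta$ in the first quadrant.
By \eqref{sub}, $\omega$ is not purely imaginary, so it lies in the first quadrant too and $w\in\mathbb{C}^+$.
For a measure $\sigma$ on $[0,\infty)$ without an atom at $\tau$, we use the inversion formula
\begin{align*}
\sigma([0,\tau])=-\frac1\pi\im\int_{-1}^{\tau+i0}\sigma(q_z)\,\dd z,
\end{align*}
where the path runs through $\mathbb{C}^+$.

First, we show that $w(\tau)$ is not real.
By \eqref{sub}, $g\,\dd z=F(q_w)\,\dd w+\dd(\zeta-\omega)^2$. Thus,
\begin{align*}
\rho([0,\tau])=\lim_{z\to\tau+i0}\left\{\int_{[0,\infty)}\left(1-\frac{\arg(w-m)}\pi\right)\dd F(m)-\frac{\im(\zeta-\omega)^2}\pi\right\}.
\end{align*}
The imaginary part of \eqref{sub} gives $\int|\omega-v|^{-2}\dd\tilde F(v)<1$, so that $|\omega|^2>N$.
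If $\omega(\sqrt\tau)$ were real, then $w(\tau)>0$ and the limit would be at least $N$.
Hence $\omega(\sqrt\tau)$ is in the open first quadrant and $w(\tau)\in\mathbb{C}^+$.
At this point $\int|\omega-v|^{-2}\dd\tilde F(v)=1$, which implies $\re(1+\tilde G'(\omega))>0$.
Therefore $\omega$ extends analytically across $\sqrt\tau$, and $\rho$ has a positive density at $\tau$.
Taking imaginary parts of the two Stieltjes transforms, we find that near $\tau$
\begin{align}
\frac{\dd b_t}{\dd\rho}=k=\frac{|w|+t}{|w-t|^2}. \label{ratio}
\end{align}

Next, we remove the nonzero signals.
Let $H=F|_{(0,\infty)}$ and $F_a=N\delta_0+aH$ for $0\le a\le1$.
Define $\rho^a$ and $b_t^a$ from $F_a$ through \eqref{sub}, and define $\tau_a$ by $\rho^a([0,\tau_a])=\rho([0,\tau])$.
The first step applies for every $a$.
By the implicit function theorem, $\tau_a$ is differentiable, and $g$ is jointly analytic in $(a,z)$ along the path up to its endpoint.
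Differentiating \eqref{sub} at fixed $z$ gives
\begin{align*}
\frac{\partial g}{\partial a}=H(q_w)\frac{\dd w}{\dd z},\qquad\frac\partial{\partial a}\frac{1-g}{w-t}=\frac{w+t}{(w-t)^2}\frac{\partial g}{\partial a}.
\end{align*}
Let $w_*$ and $k_*$ be the values of $w$ and $k$ at $\tau_a$.
The inversion formula and \eqref{ratio} yield
\begin{align*}
\frac{\dd}{\dd a}b_t^a([0,\tau_a])=\int U\,\dd H,\qquad U(m)=-\frac1\pi\im\int_{-1}^{w_*}\left(\frac{w+t}{(w-t)^2}-k_*\right)\frac{\dd w}{w-m}.
\end{align*}

We claim that $U\le0$.
Since $U(\infty)=0$, it suffices to show that $U'(m)\ge0$ for $m>0$, $m\ne t$.
With $\Theta(m)=1-\pi^{-1}\arg(w_*-m)$, we have
\begin{align*}
U'(m)=\Theta[t,m,m]+2t\,\Theta[t,t,m,m]-k_*\Theta'(m).
\end{align*}
Consider the triangle with vertices $w_*,t,m$.
Let $A=|w_*-t|$, $B=|w_*-m|$, $d=t-m$, and let $\varphi\in(0,\pi)$ be its angle at $w_*$. Then
\begin{align*}
\Theta'(t)=-\frac{\im w_*}{\pi A^2},\qquad\Theta'(m)=-\frac{\im w_*}{\pi B^2},\qquad\Theta[t,m]=-\frac{\im w_*}{\pi AB}\frac\varphi{\sin\varphi}.
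\end{align*}
Using $2AB\cos\varphi=A^2+B^2-d^2$ and $A^2-B^2=d\,(t+m-2\re w_*)$, we obtain
\begin{align*}
\frac{\pi A^2B^2d^2}{\im w_*}U'(m)&=(3t+m)AB\frac\varphi{\sin\varphi}-(t+m)A^2-2tB^2+(|w_*|+t)d^2\\
&=(3t+m)AB\left(\frac\varphi{\sin\varphi}-\cos\varphi\right)+(|w_*|-\re w_*)\,d^2\ \ge\ 0.
\end{align*}
Hence $b_t([0,\tau])\le b_t^0([0,\tau_0])$.

Finally, for $a=0$ we have $z=(w+N)^2/w$, and $\rho^0$ has mass $N$ on $[0,4N]$.
There $k=(N+t)/\{(N+t)^2-tz\}$ is increasing in $z$.
Also, $\rho^0(k)\le N/t$.
This is trivial for $t\le N$, and for $t>N$ the measure $b_t^0$ has an atom of size $1-N/t$ at $(t+N)^2/t>4N$.
Thus the average of $k$ over $[0,\tau_0]$ under $\rho^0$ is at most $1/t$.
\end{proof}

\begin{lemma}\label{lem_shr}
For every $\varepsilon>0$, some $\gamma\in\cF_0$ is safe at $\rho$ and satisfies $b_0(\cD_\rho\gamma)+N<\varepsilon$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon<N$.
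Choose $\tau_1<\tau_2$ with $N-\varepsilon/2<\rho([0,\tau_1])<\rho([0,\tau_2])<N$.
Let $T$ have a smooth density supported in $[\tau_1,\tau_2]$. In this proof, $\E$ is the expectation over $T$.
Define
\begin{align*}
\chi_T=1_{[0,T]},\qquad J_T(x)=\int\frac{|\chi_T(x)-\chi_T(s)|}{x-s}\,\dd\rho(s),\qquad\chi=\E\chi_T,\qquad J=\E J_T,
\end{align*}
and
\begin{align*}
\gamma_1(x)=\E[\chi_T(x)+J_T(x)_+]=\chi(x)-\int_{s<x}\chi[s,x]\,\dd\rho(s).
\end{align*}
The function $\gamma_1$ is $C^1$, equals one on $[0,\tau_1]$, is analytic on $(\tau_2,\infty]$ and vanishes at $\infty$.

Write $\cI f=\int f[s,\cdot]\,\dd\rho(s)$. We first show that $\cI J=\E J_T^2$.
Fix $x\ne T$, let $\Gamma$ be the side of $T$ containing $x$, and let $\Gamma'$ be the other side. Put
\begin{align*}
K=\int_\Gamma\int_{\Gamma'}\frac{\dd\rho(v)\,\dd\rho(s)}{(x-v)(s-v)}\ge0.
\end{align*}
The integral of $J_T[s,x]$ over $s\in\Gamma$ is $-K$, and its integral over $s\in\Gamma'$ is $J_T(x)^2+K$.
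Hence $\cI J_T=J_T^2$.
The integrands of $K$ and $J_T(x)^2$ have the form $1/(d_1d_2)$, where $d_1\le d_2$ are the distances from one of the points $x,s,v$ to the other two, both lying across $T$.
Such a separation has probability at most $Cd_1$.
Also, $1/d_2$ is integrable in $(s,v)$ over the triples that can be separated, because $\rho$ has a bounded density near $[\tau_1,\tau_2]$.
So Fubini's theorem gives $\cI J=\E J_T^2$.

Since $\rho(1)=1$, we have $\cD_\rho f=xf^2-2\cI(xf)$ and $\cB_\rho f=xf-\cI(xf)$.
Moreover, $\cI(xf)=x\cI f+\rho(f)$, $\rho(J)=0$ by antisymmetry, and $2\gamma_1=\chi+\cA_\rho\chi+J$ because $\E|J_T|=-\cI\chi$.
Substituting these,
\begin{align}
\cD_\rho\gamma_1=\cL_\rho\chi-\rho(\chi)+x(\gamma_1^2-\chi-\E J_T^2)\le\cL_\rho\chi-\rho(\chi), \label{point}
\end{align}
where we used Jensen's inequality and $\chi_T\,(J_T)_+=0$.

For $a=\rho(u)>0$, direct calculation gives $\cD_\rho(au)\le-a^2u$.
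Smooth $(1-\varepsilon/2)\gamma_1+(\varepsilon/2)au$ on a compact interval to obtain $\gamma\in\cF_0$.
A small change in the $C^1$ norm on this interval changes $\cD_\rho$ by at most a small multiple of $u$.
By \eqref{point} and convexity, we can therefore ensure that
\begin{align*}
D=\cD_\rho\gamma\le(1-\varepsilon/2)\{\cL_\rho\chi-\rho(\chi)\}-\kappa u\quad\text{for some }\kappa>0.
\end{align*}
Lemma~\ref{lem_key} with $\tau=T$ gives $b_t(\cL_\rho\chi)=t\,b_t(\chi)\le\rho(\chi)$.
Hence $b_t(D)\le-\kappa\,b_t(u)<0$.
Here $b_t(u)=(1-g)/(t-w)$ evaluated at $z=-1$.
As $t\to\infty$, it follows that $b_t\to\delta_\infty$ and $\cL_\rho D(\infty)=\lim t\,b_t(D)<0$.
Thus $\gamma$ is safe.
Finally, $b_0(D)\le-(1-\varepsilon/2)\rho(\chi)<-N+\varepsilon$.
\end{proof}

\begin{theorem}\label{th_all}
For every $\varepsilon>0$, there is $n_0$ such that, for $n\ge n_0$ and $p\le n$, some orthogonally invariant minimax estimator satisfies
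\begin{align*}
R(M,\hat M)\preceq n\Pi_M+({\rm rank}\,M+\varepsilon n)(I_p-\Pi_M)\quad\text{for every }M\in\mathbb{R}^{n\times p}.
\end{align*}
\end{theorem}
\begin{proof}
Let $p=n$, and let $\cK$ be the compact set of generated measures with $N(\rho)\ge\varepsilon$.
Its members satisfy $\rho(\{\infty\})\le1-\varepsilon$.
For $\rho_0\in\cK$, take $\gamma_{\rho_0}$ from Lemma~\ref{lem_shr}.
The measure $b_0=b_0^\rho$ depends continuously on $\rho$, and $N$ is upper semicontinuous.
So there is a neighbourhood $\cV_{\rho_0}$ such that
\begin{align}
b_0^\rho(\cD_\rho\gamma_{\rho_0})<\varepsilon-N(\rho)\quad\text{for }\rho\in\cV_{\rho_0}\cap\cK. \label{near}
\end{align}
Theorem~\ref{th_glue} gives an estimator that is minimax for large $n$.

Suppose that the claimed bound fails along a sequence $n\to\infty$.
Then there are $M$ of rank $r$ and a unit vector $c$ such that $Mc=0$ and $c^\top Rc>r+\varepsilon n$.
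By minimaxity, $r<(1-\varepsilon)n$.
Pass to a subsequence as in Lemma~\ref{lem_limit} along which also $r/n\to\alpha$ and $\E\,\hat b$ converges.
Then $N(\rho)\ge1-\alpha\ge\varepsilon$, so that $\rho\in\cK$.
By Lemma~\ref{lem_zero}, the limit of $\E\,\hat b$ belongs to $\cP_0(\rho)=\{b_0^\rho\}$.
From \eqref{glued} and \eqref{near},
\begin{align*}
\limsup\frac{c^\top Rc}n\le1+\sum_{i\ge1}\xi_i(\rho)\,b_0^\rho(\cD_\rho\gamma_i)<1-N(\rho)+\varepsilon\le\alpha+\varepsilon,
\end{align*}
which is a contradiction.

For $p<n$, append $n-p$ independent standard normal columns to $X$.
The mean $(M,O)$ has the same rank as $M$.
Apply the square estimator, keep its first $p$ columns, and take the conditional expectation given $X$.
The resulting estimator is orthogonally invariant.
By Jensen's inequality, its risk is at most the leading $p\times p$ block of the square risk in the L\"owner order, which gives both claims.
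\end{proof}

Two questions remain open.
We do not know whether the exponentially small excess in Theorem~\ref{th_low}(i) is attainable when $n\ge p+2$ and $p/n\to1$.
We also do not know whether Theorem~\ref{th_lower} is asymptotically sharp when $p/n\to y>1$ and $r$ is proportional to $n$.

\end{document}
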